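# Full Adaptation Can Be Improved to Its Fourth Root, and No Further, for Black-Box Lipschitz Dynamics with Accurate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sequential Monte Carlo (NSMC) approximates the fully adapted particle filter, whose cost is exponential in the state dimension. We determine how much of the exponent can be removed. The model has Gaussian noise, accurate observations of all components, and Lipschitz dynamics that are available only through evaluations. Accuracy is required for every data record with bounded forecast residuals. Let $\Lambda$ be the product of the relative observation noise level, the Lipschitz constant and the residual bound. In the high signal-to-noise limit, full adaptation needs at least $e^{(1/2-o(1))\Lambda^2}$ particles. We construct a nested filter that uses $e^{(1/8+o(1))\Lambda^2}$ evaluations, up to factors polynomial in dimension and horizon, and we prove that no algorithm improves the constant $1/8$. For a single update we find the optimal exponent at every fixed gain, provided that this exponent is superlogarithmic and sublinear in the dimension.

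*Keywords:* particle filtering, proper weighting, query complexity, regeneration, optimal transport

## 1 Introduction

Naesseth, Lindsten and Schön (2016), henceforth NLS, study spatio-temporal state space models in which the process noise has local structure while the dependence on the previous state is unrestricted. Their NSMC method replaces the locally optimal proposal by a properly weighted inner sampler. They show that its asymptotic variance tends to that of the fully adapted filter as the inner effort grows. They also observe that this limit is itself exponential in the dimension.

By Jensen's inequality, each term of the variance in their Theorem 1 is at least its fully adapted counterpart. A better inner sampler for the same proposal therefore cannot reduce the exponent. We ask what the smallest exponent is when *any* algorithm is allowed.

We answer this for Lipschitz dynamics in the regime most favourable to full adaptation, that of accurate observations. The answer involves one parameter $\Lambda$, defined in Section 2, whose square is proportional to the dimension.

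| Quantity | Leading exponential order |
|---|---|
| Second moment of the fully adapted weights, linear dynamics | $e^{\Lambda^2}$ |
| Particles needed by full adaptation, linear dynamics | at least $e^{\Lambda^2/2}$ |
| Worst-case cost of the filter constructed here | $e^{\Lambda^2/8}$ |
| Worst-case cost of every algorithm | at least $e^{\Lambda^2/8}$ |

The last two rows are our contribution. The optimum is attained within the NSMC framework, by looking one observation ahead and using a killed Metropolis chain as inner sampler. The proposal may have many well separated modes. The main step is to show that, however they are arranged, the optimal transport path from prior to posterior never has density much larger than the sum of its two endpoints.

### Related work

The exponential cost of particle filters with the optimal proposal is analysed by Snyder et al. (2015). Agapiou et al. (2017) and Chatterjee and Diaconis (2018) relate the cost of importance sampling to the $\chi^2$ and Kullback–Leibler divergences. The first two rows of the table are instances of this theory, which concerns reweighting and does not constrain other algorithms.

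A single update is closely related to sampling from a standard Gaussian density multiplied by $e^F$, with $F$ a $\Lambda$-Lipschitz function. The transport estimate of Brigati and Pedrotti (2024) bounds the Poincaré constant of such a target by $e^{\Lambda^2+4\Lambda}$. The example $F(z)=\Lambda|z_1|$ shows that no bound on that constant can have leading exponent below $\Lambda^2/2$. Bandeira et al. (2023) prove exponential lower bounds for local Markov chains under Gaussian priors. He and Zhang (2025) determine the query complexity of smooth non-log-concave sampling up to constants in the exponent. To our knowledge, the constant $1/8$ is new both as an upper and as a lower bound.

Several ingredients are established. The inner sampler is a variant of regeneration through an artificial atom (Brockwell and Kadane, 2005), and is related to defensive mixtures (Hesterberg, 1995) and the Restore process (Wang et al., 2021). Its analysis uses canonical paths (Diaconis and Stroock, 1991), chosen by displacement interpolation (McCann, 1997). Menz and Schlichting (2014) also use transport to estimate Poincaré constants across energy barriers. Look-ahead proposals are surveyed by Lin et al. (2013), and hiding a mode in a random cone is a standard device in oracle lower bounds.

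## 2 Black-box state space models

We write $\gamma$ for the standard Gaussian law on $\mathbb R^n$, $\varphi$ for its density, and $C$ for absolute constants that may change between occurrences.

### 2.1 Spatio-temporal models with Lipschitz dynamics

Consider the conditionally Gaussian model of NLS (Section 3.2) with all components observed:
$$x_1=v_1,\qquad x_t=a(x_{t-1})+v_t,\qquad v_t\sim\mathcal N(0,Q),\qquad y_t\mid x_t\sim\mathcal N(x_t,\sigma^2I).$$
The noise may be any nondegenerate Gaussian Markov random field, and we choose units so that $Q\succeq I$. The map $a:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz in the Euclidean norm. Put
$$S=Q+\sigma^2I,\qquad P=\sigma^2QS^{-1},\qquad B=\sigma Q^{-1/2},\qquad z_t=P^{-1/2}(x_t-y_t).$$
The standardised forecast residuals are
$$r_0\equiv S^{-1/2}y_1,\qquad r_t(z)=S^{-1/2}\big(y_{t+1}-a(y_t+P^{1/2}z)\big)\quad(1\le t<T),\qquad r_T\equiv0.$$
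Each $r_t$ is $\sigma L$-Lipschitz, and $\|B\|\le\sigma$. The locally optimal proposal for $z_t$ is $\mathcal N(-Br_{t-1}(z_{t-1}),I)$. Hence, with $z_0=0$,
$$p(x_{1:T},y_{1:T})\,dx_{1:T}=c_0\prod_{t=1}^T\mathsf Q_t(z_{t-1},dz_t),\qquad \mathsf Q_t(z,dz')=\varphi\big(z'+Br_{t-1}(z)\big)e^{-|r_t(z')|^2/2}dz',\tag{1}$$
where $c_0=\det(2\pi S)^{-T/2}e^{-|r_0|^2/2}$ is known.

**Assumption 1 (Bounded residuals).** We have $|r_t(0)|\le\rho$ for all $t$, where $\sqrt n\le\rho\le2\sqrt n$.

This can be checked with one evaluation of $a$ per observation. The range is the natural one, since a residual generated by the model typically has norm at most about $(1+\sigma L)\sqrt n$. We set
$$\Lambda=\sigma L\rho,\qquad\delta=\sigma(1+L).$$

**Definition 1 (Cost and accuracy).** An algorithm knows the data and all parameters, but learns about $a$ only by evaluating it at adaptively chosen points. Its *cost* is the largest expected number of evaluations over admissible inputs. A sample is *$\varepsilon$-accurate* if its law is within $\varepsilon$ of the target in total variation. An estimate $\hat Z$ of a normalising constant $Z$ is *$\varepsilon$-accurate* if $\mathbb E(\hat Z/Z-1)^2\le\varepsilon^2$.

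### 2.2 A single update

Suppose that the previous state has a Gaussian law and that the next observation is linear in the new state, with Gaussian noise. After standardisation, the update has the following form, where $R$ is the norm of the forecast residual.

**Definition 2 (Single update).** For $\beta,\rho>0$, let $\mathcal R(\beta,\rho)$ consist of the $\beta$-Lipschitz functions $R:\mathbb R^n\to[0,\infty)$ such that
$$Z:=\gamma(w)\ge e^{-\rho^2/2},\qquad\text{where } w=e^{-R^2/2}.$$
The target is $\mu=w\gamma/Z$, and cost is counted in evaluations of $R$.

Here $\rho$ is unrestricted and the gain $\beta$ need not be small. Define
$$\lambda=\sqrt{1+\beta^2},\qquad\kappa=\frac{\lambda-1}{\lambda+1}=\frac{(\lambda-1)^2}{\beta^2},\qquad H=\frac{\kappa\rho^2}{2}.\tag{2}$$
Note that $\beta^2/(4\lambda^2)\le\kappa\le\beta^2/4$.

## 3 Nested Filtering with Regenerative Proposals

### 3.1 The Cost of Full Adaptation

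We first record the benchmark, which is a routine case of the importance sampling results cited above.

**Proposition 1 (Full adaptation).** *Let $\delta\le1/20$, $\sqrt n\le\rho\le2\sqrt n$, $Q=I$, $a(x)=Lx$, $y_1=0$ and $|S^{-1/2}y_2|=\rho$. The fully adapted resampling weight has relative second moment $\exp\{(1+O(\delta^2))\Lambda^2\}$. If a particle of the $N$-particle fully adapted filter is $\frac14$-accurate for $p(x_{1:2}\mid y_{1:2})$, then*
$$N\ge\tfrac12\exp\{(\tfrac12-3\delta^2)\Lambda^2-\Lambda\}.$$

*Proof.* See Section A.1. ∎

This second moment is the factor written $B_1^{n_x}$ in Proposition 3 of NLS.

### 3.2 Constructing the Inner Sampler

Given $(\beta,\rho)$, set
$$D=3(\sqrt n+\rho),\qquad h=\frac1{3(1+\beta)^2D},\qquad J=\Big\lceil\frac{2(n+1)D}{h}\Big\rceil,\qquad A=1500J^2e^H.$$
Let $\mathsf M$ be the Metropolis kernel for $\mu$ whose proposal is uniform on the ball of radius $h$ around the current point. For a threshold $b\in(0,1]$, let $k_b=\min(1,b/w)$.

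**Algorithm 1 (One tour at threshold $b$).**

1. Draw $z\sim\gamma$. With probability $1-\min(1,w(z)/b)$, return the empty tour.
2. Record $z$.
3. With probability $k_b(z)/2$, stop. With probability $1/2$, replace $z$ by a draw from $\mathsf M(z,\cdot)$. With the remaining probability, keep $z$.
4. If the tour has not stopped, return to Step 2.

A tour is unlikely to stop while its likelihood is far above $b$. The mass of a mode is thus represented by the time spent in it.

**Proposition 2 (Proper weighting).** *Let $R\in\mathcal R(\beta,\rho)$ and let $\zeta_1,\dots,\zeta_\ell$ be the recorded states. For all measurable $\phi\ge0$,*
$$\mathbb E\Big[\frac b2\sum_{j=1}^{\ell}\phi(\zeta_j)\Big]=Z\mu(\phi),\qquad\mathbb E\Big[\Big(\frac{b\ell}2\Big)^2\Big]\le AZ\max(b,Z).$$

*Proof.* See Section A.2. ∎

The threshold should be of order $Z$, which a pilot run arranges.

**Algorithm 2 (Inner sampler with $M$ tours).** Let $K=\lceil\rho^2\rceil$.

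1. For $b=1,2^{-1},\dots,2^{-K}$, compute the median of $16K+1$ independent averages, each of $\lceil64A\rceil$ independent copies of $b\ell/2$. Stop at the first $b$ whose median is at least $b/2$. If there is none, keep $b=2^{-K}$.
2. Run $M$ fresh tours at this threshold, with lengths $\ell_1,\dots,\ell_M$.
3. Return $\tau=\frac b{2M}\sum_i\ell_i$ and a state $\xi$ chosen uniformly among those recorded in Step 2. If there are none, set $\xi=0$.

### 3.3 The Nested Filter

We apply Algorithm 1 of NLS to the kernels $\mathsf Q_t$, restricted to a large ball. For a tolerance $\varepsilon$, put
$$\beta=\sigma L,\qquad D_*=20\sqrt{\rho^2+\log(T/\varepsilon)},\qquad\mathbb B=\{|z|\le D_*\},\qquad\rho_*=\rho+\beta D_*,$$
$$V=\exp(4\sigma\beta^2D_*^2),\qquad N=\lceil256V^4T/\varepsilon^2\rceil.$$

**Algorithm 3 (Nested filter).** Start from $z_0^i=0$, $i=1,\dots,N$. For $t=1,\dots,T$:

1. For each $i$, set $m^i=-Br_{t-1}(z^i_{t-1})$. Run Algorithm 2 on $R=|r_t(m^i+\cdot)|$, with parameters $(\beta,\rho_*)$ and $M=\lceil5A\rceil$, to obtain $(\xi^i,\tau^i)$.
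2. Extend path $i$ by $\tilde z^i=m^i+\xi^i$ and give it weight $\omega_t^i=\tau^i\mathbf 1_{\mathbb B}(\tilde z^i)$.
3. Set $\bar\omega_t=N^{-1}\sum_i\omega_t^i$ and resample $N$ paths multinomially.

Return the first path, mapped back to $x_{1:T}$, and the likelihood estimate $c_0\prod_t\bar\omega_t$. If all weights vanish at some step, return any path and the estimate $0$.

Iteration $t$ can be run as soon as $y_{t+1}$ arrives, so the method is sequential.

### 3.4 Theoretical Justification

**Theorem 1 (Single update).** *Let $H$ be as in (2) and let $0<\varepsilon\le1$.*

*(a) For $R\in\mathcal R(\beta,\rho)$, Algorithm 2 with $M=\lceil5A/\varepsilon^2\rceil$ satisfies $\mathbb E[\tau\phi(\xi)]=Z\mu(\phi)$ for all measurable $\phi\ge0$. Both $\xi$ and $\tau$ are $\varepsilon$-accurate, and the cost is at most*
$$Cn^2(1+\beta)^4(n+\rho^2)^4\varepsilon^{-2}e^{H}.$$

*(b) Suppose that an algorithm returns a $\frac14$-accurate sample from $\mu$ for every $R\in\mathcal R(\beta,\rho)$, or a $\frac14$-accurate estimate of $Z$ for every such $R$. Then its cost $\mathcal C$ satisfies*
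$$\mathcal C+1\ge\tfrac12\exp\big(H-5\sqrt H-4H^2/n\big).$$
*This remains true if each evaluation also returns all derivatives that exist at the queried point.*

*Proof.* See Sections A.3 and A.4. ∎

For bounded $\beta$, the optimal cost is therefore $e^{(1+o(1))H}$ whenever $\log(n+\rho)\ll H\ll n$. Rejection sampling from the prior has worst-case cost $e^{\rho^2/2}$, and the optimum is the $\kappa$-th power of this.

**Theorem 2 (Filtering).** *Let $\delta\le1/20$ and $0<\varepsilon\le1/4$. Consider all $L$-Lipschitz maps $a$ and all data satisfying Assumption 1.*

*(a) For every $Q\succeq I$ and every $T$, Algorithm 3 returns an $\varepsilon$-accurate sample from $p(x_{1:T}\mid y_{1:T})$ and an $\varepsilon$-accurate estimate of $p(y_{1:T})$. Its cost is at most*
$$(nT/\varepsilon)^C\exp\{(\tfrac18+C\delta)\Lambda^2\}.$$

*(b) Already for $Q=I$ and $T=2$, an algorithm that achieves either of these tasks with accuracy $\frac14$ has cost $\mathcal C$ satisfying*
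$$\mathcal C+1\ge\tfrac14\exp\{(\tfrac18-\delta^2)\Lambda^2-2\Lambda\}.$$
*If $\sigma^3L^2\rho\ge80$, the same bound holds for sampling only the filtering marginal $p(x_2\mid y_{1:2})$.*

*Proof.* See Section A.5. ∎

Thus, at fixed accuracy and over horizons up to $T\ge2$, the optimal cost is $e^{(1/8+o(1))\Lambda^2}$ as $\delta\to0$ and $\Lambda^2/\log(nT)\to\infty$. The same constant governs a standard class of non-log-concave targets.

**Corollary 1 (Log-Lipschitz perturbations).** *Consider densities proportional to $e^F\varphi$, where $F$ is $\Lambda$-Lipschitz and accessed by evaluations. An $\varepsilon$-accurate sample and an $\varepsilon$-accurate estimate of $\gamma(e^F)$ can be computed at cost $\mathrm{poly}(n,\Lambda,1/\varepsilon)\,e^{\Lambda^2/8}$. At accuracy $\frac14$, either task costs at least $\frac12\exp\{\Lambda^2/8-2\Lambda-\Lambda^4/(16n)\}-1$.*

*Proof.* See Section A.6. ∎

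**Remark 1.** The lower bound concerns the worst case over pairs of dynamics and data, and uses nonlocal dynamics, which the NLS model permits. It makes no claim about local dynamics, or about average cost over data drawn from the model. For fixed $\delta$, the two exponents in Theorem 2 agree only up to a relative error $O(\delta)$.

## 4 Numerical Values of the Exponents

The table compares the exponents for a single update, in units of $\rho^2/2$, as $\rho\to\infty$. The first is a lower bound for resampling from prior draws, which is what full adaptation does to the previous state (Section A.1). The second is the optimum in the range $\log(n+\rho)\ll H\ll n$.

| Gain $\beta$ | Resampling, $\beta^2/(1+\beta^2)$ | Optimum, $\kappa$ | Ratio, $(1+1/\lambda)^2$ |
|---|---|---|---|
| 1/8 | 0.01538 | 0.00388 | 3.97 |
| 1/2 | 0.200 | 0.0557 | 3.59 |
| 1 | 0.500 | 0.172 | 2.91 |
| 2 | 0.800 | 0.382 | 2.09 |

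These are evaluations of formulas, not simulations. The constants and polynomial factors in our upper bounds are large, and we claim no practical speed-up in moderate dimensions.

## A Supplementary Material

### A.1 Proof of Proposition 1

Suppose that $\langle e,z\rangle$, for a unit vector $e$, is Gaussian under the target, with mean $m_0$ and variance at most one. The event $\{\langle e,z\rangle\ge m_0-1\}$ has target probability at least $0.84$. A point selected from $N$ draws from $\gamma$ lies in this event with probability at most $Ne^{-(m_0-1)_+^2/2}$. Accuracy $\frac14$ therefore forces
$$N\ge\tfrac12\exp(m_0^2/2-m_0).\tag{3}$$

In the proposition, the time-one particles have law $\gamma$, and $r_1(z)=\rho e-\beta z$ for a unit vector $e$ and $\beta=\sigma L/(1+\sigma^2)$. So $m_0=\beta\rho/(1+\beta^2)\in[(1-3\delta^2)\Lambda,\Lambda]$, and (3) gives the bound on $N$. Gaussian integration gives
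$$\frac{\gamma(w^2)}{\gamma(w)^2}=\Big(1+\frac{\beta^4}{1+2\beta^2}\Big)^{n/2}\exp\Big\{\frac{\beta^2\rho^2}{(1+\beta^2)(1+2\beta^2)}\Big\},$$
which has the stated order because $n\le\rho^2$. ∎

For Section 4, take $R(z)=|c-\beta\langle e,z\rangle|$ with $c^2=\lambda^2(\rho^2-2\log\lambda)$. Then $Z=e^{-\rho^2/2}$, and (3) applies with $m_0^2=\beta^2\lambda^{-2}(\rho^2-2\log\lambda)$.

### A.2 Proof of Proposition 2

We use the following theorem (Brenier, 1991; McCann, 1997, Sections 1 and 4). Given probability densities $p_0,p_1$ on $\mathbb R^n$ and $X_0\sim p_0$, there is a convex function $\Phi$ such that $X_1=\nabla\Phi(X_0)\sim p_1$. For each $\theta\in[0,1]$, the point $X_\theta=(1-\theta)X_0+\theta X_1$ has a density $p_\theta$, and almost surely
$$p_0(X_0)=p_\theta(X_\theta)\det\big((1-\theta)I+\theta\nabla^2\Phi(X_0)\big),$$
where the Hessian is taken in Alexandrov's sense. Concavity of $\log\det$ then gives
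$$p_\theta(X_\theta)\le p_0(X_0)^{1-\theta}p_1(X_1)^\theta.\tag{4}$$

Take $X_0\sim\gamma$ and $X_1\sim\mu$. Write $f_\theta=p_\theta/\varphi$ and $f=f_1=w/Z$.

**Lemma 1 (Domination by the endpoints).** *For each $\theta\in[0,1]$, we have $f_\theta\le Z^{-\kappa}\max(1,f)$ almost everywhere.*

*Proof.* Let $\Delta=|X_1-X_0|$. Since $|X_\theta|^2=(1-\theta)|X_0|^2+\theta|X_1|^2-\theta(1-\theta)\Delta^2$, inequality (4) reads
$$f_\theta(X_\theta)\le Z^{-\theta}\exp\Big\{-\frac\theta2\big(R(X_1)^2+(1-\theta)\Delta^2\big)\Big\}.$$
Put $v=1+\beta^2(1-\theta)$. The Lipschitz property and Cauchy–Schwarz give
$$R(X_\theta)^2\le\big(R(X_1)+\beta(1-\theta)\Delta\big)^2\le v\big(R(X_1)^2+(1-\theta)\Delta^2\big).$$
Hence, almost everywhere,
$$f_\theta\le Z^{-\theta}w^{\theta/v}=Z^{-(\theta-\theta/v)}f^{\theta/v}.$$
Now $\theta/v\in[0,1]$ and $Z\le1$. Since $\theta=(\lambda^2-v)/\beta^2$,
$$\theta-\frac\theta v=\frac{\lambda^2+1-v-\lambda^2/v}{\beta^2}\le\frac{(\lambda-1)^2}{\beta^2}=\kappa.\qquad∎$$

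Let $\mathcal E(g)=\frac12\int\mu(dz)\mathsf M(z,dz')(g(z)-g(z'))^2$.

**Lemma 2 (Poincaré inequality with killing).** *For bounded measurable $g$,*
$$\mu(g^2)\le700J^2e^H\big\{\mathcal E(g)+\mu(k_Zg^2)\big\}+Z^2\|g\|_\infty^2.$$

*Proof.* *Localisation.* Let $\mathbb D=\{|z|\le D\}$. We have $\gamma(\mathbb D^c)\le2^{n/2}e^{-D^2/4}\le Z^3/2$, and so $\mu(\mathbb D^c)\le Z^2/2$. The event $\mathcal A=\{X_0,X_1\in\mathbb D\}$ thus has probability at least $1-Z^2$.

Since $\mu(\mathbb D)\ge\frac12$, some point of $\mathbb D$ has $w\ge Z/2$, and there $R\le\rho+2\le D$. On the ball of radius $D+1$ we therefore have $R\le(1+3\beta)D$. On that ball, the Lipschitz constants of $|z|^2/2$ and $R^2/2$ sum to at most $1/h$. In particular, every Metropolis proposal from $\mathbb D$ is accepted with probability at least $1/e$.

Let $\Gamma(z)$ be the mean of $(g(z)-g(z'))^2$ over the proposal $z'$ from $z$. Then
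$$\int_{\mathbb D}\Gamma\,d\mu\le2e\,\mathcal E(g).\tag{5}$$
If $|z-z'|\le h/(n+1)$, the ball of radius $hn/(n+1)$ around $z$ lies in both proposal balls and fills at least a fraction $1/e$ of each. Passing through a uniform point of this ball gives
$$(g(z)-g(z'))^2\le2e\big(\Gamma(z)+\Gamma(z')\big).\tag{6}$$

*Paths.* Put $Y_j=X_{j/J}$. On $\mathcal A$ these points lie in $\mathbb D$, and consecutive ones are within $h/(n+1)$ of each other. Let $j_*$ be the largest $j$ with $f(Y_j)\le1$, or $0$ if there is none. By Cauchy–Schwarz,
$$g(X_1)^2\le(J+1)\Big\{g(Y_{j_*})^2+\sum_{j>j_*}\big(g(Y_j)-g(Y_{j-1})\big)^2\Big\}.\tag{7}$$
On $\mathcal A\cap\{j_*<J\}$ we have $f(Y_j)\ge1/e$ for all $j\ge j_*$, because $\log f$ changes by at most one per step. By Lemma 1 and $Z^{-\kappa}\le e^H$, the law of $Y_j$ restricted to $\{f\ge1/e\}$ is at most $e^{H+1}\mu$. With (5) and (6), each of the $J$ possible increments in (7) contributes at most $8e^3e^H\mathcal E(g)$ to the expectation of the braces on $\mathcal A$.

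*Endpoints.* Note that $k_Z\mu=\min(f,1)\gamma$. We bound the law of $Y_j$ on $\mathcal A\cap\{j_*=j\}$ in three cases.

- If $j=J$, it is at most $\mathbf 1\{f\le1\}\mu\le k_Z\mu$.
- If $0<j<J$, it is carried by $\{1/e\le f\le1\}$, so by Lemma 1 it is at most $e^{H+1}k_Z\mu$.
- If $j=0$, it is at most $\mathbf 1\{f\ge1/e\}\gamma\le e\,k_Z\mu$.

Take expectations in (7) on $\mathcal A$, use $8e^3(J+1)^2\le700J^2$, and bound $g(X_1)^2$ by $\|g\|_\infty^2$ off $\mathcal A$. ∎

We now prove the proposition. The first state of a tour has sub-probability law $\min(1,w/b)\gamma=(Z/b)k_b\mu$. Subsequent states follow the sub-Markov kernel
$$\mathsf P=\tfrac12\mathsf M+\tfrac12(1-k_b)\,\mathrm{Id}.$$
Since $w\le1$, we have $k_b\ge b$, so $\mathsf P^j1\le(1-b/2)^j$. Also $\mu-\mu\mathsf P=k_b\mu/2$. The expected occupation measure therefore telescopes:
$$\frac Zb\sum_{j\ge0}(k_b\mu)\mathsf P^j=\frac{2Z}b\mu.$$
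This is the first claim.

Let $g=\sum_{j\ge0}\mathsf P^j1\le2/b$ be the expected tour length from a given first state, and put $\Theta=\mu(g)$. From $(\mathrm{Id}-\mathsf P)g=1$ we obtain $\mathcal E(g)+\mu(k_bg^2)=2\Theta$. With $c=\max(1,Z/b)$ we have $k_Z\le ck_b$, so Lemma 2 gives
$$\Theta^2\le\mu(g^2)\le1400J^2e^Hc\,\Theta+4c^2.$$
Hence $\Theta\le Ac$. Finally $\ell^2\le2\sum_{j\le\ell}(\ell-j+1)$, and the Markov property yields
$$\mathbb E\ell^2\le2\,\mathbb E\sum_{j\le\ell}g(\zeta_j)=4Z\Theta/b.$$
Multiplying by $b^2/4$ proves the second claim. ∎

### A.3 Proof of Theorem 1(a)

Proper weighting follows from Proposition 2, conditionally on the threshold.

Each pilot average has variance at most $\max(b,Z)^2/64$. It is thus within $\max(b,Z)/4$ of $Z$ with probability at least $\frac34$. By Hoeffding's inequality, all medians have this accuracy, except on an event of probability at most $(K+1)e^{-2K}\le2^{-K}$.

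An accurate median makes the pilot continue if $b>4Z$ and stop if $b\le Z$. Since $2^{-K}\le Z$, the selected threshold then lies in $(Z/2,4Z]$. Both $b/Z$ and $Z/b$ are always at most $2^K$, so
$$\mathbb E\max(1,b/Z)\le5,\qquad\mathbb E(Z/b)\le3.$$
Proposition 2 now gives $\mathbb E(\tau/Z-1)^2\le5A/M\le\varepsilon^2$. For $0\le\phi\le1$,
$$|\mathbb E\phi(\xi)-\mu(\phi)|=|\mathbb E[(1-\tau/Z)\phi(\xi)]|\le\varepsilon.$$

A tour uses at most $1+\ell$ evaluations, a number with mean $1+2Z/b$. At pilot levels $b>Z/2$ this mean is at most $5$. A level $b\le Z/2$ is reached only after an inaccurate earlier median, so each of its tours contributes at most $2^{-K}(1+2^{K+1})\le3$ in expectation. The total cost is at most
$$7M+5(K+1)(16K+1)\lceil64A\rceil.$$
The claim follows from $J\le Cn(1+\beta)^2(n+\rho^2)$. ∎

### A.4 Proof of Theorem 1(b)

The bound is trivial unless $25<H<n/4$. We may thus assume that $d=\sqrt{2H}=\rho(\lambda-1)/\beta$ satisfies $d>7$ and $d^2<n/2$. Put $s=d/\lambda$ and $m_0=\beta\rho/\lambda$. Direct calculation gives
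$$m_0=d+s,\qquad m_0^2+(\rho/\lambda)^2=\rho^2,\qquad\rho/\lambda+\beta s=\rho.$$

*The instances.* For a unit vector $u$, write $z^\perp=z-\langle u,z\rangle u$ and define
$$U_u=\{\langle u,z\rangle\ge m_0-2,\ |z^\perp|\le\sqrt n\},\qquad R_u(z)=\min\{\rho,\ \rho/\lambda+\beta\operatorname{dist}(z,U_u)\}.$$
Let $R_0\equiv\rho$, so that $Z_0=e^{-\rho^2/2}$. All these functions belong to $\mathcal R(\beta,\rho)$. Moreover $R_u=R_0$ outside the closed set $W_u=\{\operatorname{dist}(\cdot,U_u)\le s\}$.

*The hidden mode dominates.* The median of a chi-squared variable is below its mean, so $\gamma(U_u)\ge\frac12(2\pi)^{-1/2}e^{-(m_0-1)^2/2}$. Therefore
$$Z_u\ge\gamma(U_u)e^{-\rho^2/(2\lambda^2)}\ge\tfrac19e^{m_0}Z_0\ge100Z_0,\qquad\mu_u(W_u)\ge1-Z_0/Z_u\ge0.99.\tag{8}$$

*The mode is hard to find.* Define $\alpha\in(0,d/\sqrt n)$ by $\alpha\sqrt n=d-2-d^3/(2n)$. The function $\langle u,z\rangle-\alpha|z^\perp|$ is $\sqrt{1+\alpha^2}$-Lipschitz. On $U_u$ it is at least
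$$s+d^3/(2n)\ge s\sqrt{1+\alpha^2},$$
so it is nonnegative on $W_u$. Also $\langle u,z\rangle\ge d-2>0$ on $W_u$. Thus $z\in W_u$ implies $\langle u,z\rangle/|z|\ge\alpha/\sqrt{1+\alpha^2}$.

For $u$ uniform on the unit sphere, the cap estimate $\mathbb P(u_1\ge c)\le e^{-nc^2/2}$ holds for $0\le c<1$ (Ball, 1997, Lemma 2.2). For every fixed $z$ it gives
$$\mathbb P(z\in W_u)\le\exp\{-n(\alpha^2-\alpha^4)/2\}\le\exp\{-d^2/2+2d+d^4/n\}=:p.$$

*Indistinguishability.* Run the algorithm on $R_0$ and draw $u$ independently. With probability at least $1-(\mathcal C+1)p$, neither a query nor the output point lies in $W_u$. On that event, the run on $R_u$ with the same random numbers is identical. This includes derivative information, since $W_u^c$ is open.

By (8), an accurate sampler run on $R_u$ outputs a point of $W_u$ with probability at least $0.74$. An accurate estimator outputs at most $1.5Z_0$ on $R_0$ and at least $50Z_0$ on $R_u$, each with probability at least $\frac34$, by Chebyshev's inequality. In both cases $(\mathcal C+1)p\ge\frac12$, which proves the claim. ∎

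### A.5 Proof of Theorem 2

#### The upper bound

Here $\beta=\sigma L$, and $\sigma,\beta\le1/20$. Define the backward functions by $\psi_T=1$ and $\psi_{t-1}=\mathsf Q_t\psi_t$. They take values in $(0,1]$, and $\psi_0$ is the constant $p(y_{1:T})/c_0$. The next lemma shows that, after one step of look-ahead, the remaining future has little influence.

**Lemma 3.** *Each $\log\psi_t$ is locally Lipschitz, with $|\nabla\log\psi_t(z)|\le\sigma\beta^2(6\rho+|z|)$ almost everywhere.*

*Proof.* The claim holds for $t=T$. Assume it for $t$, and put $F=\log\psi_t-|r_t|^2/2\le0$. Since $|r_t(z)|\le\rho+\beta|z|$,
$$|\nabla F(z)|\le2\beta\rho+2\beta^2|z|.$$
Let $G(m)=\log\int e^{F(m+\xi)}\gamma(d\xi)$, and let $\mathbb E_m$ denote expectation under the corresponding tilted law of $\xi$. Then $\nabla G(m)=\mathbb E_m\nabla F(m+\xi)$.

Put $\alpha=2\beta\rho+2\beta^2|m|$ and $v^2=\mathbb E_m|\xi|^2<\infty$. Gaussian integration by parts gives
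$$v^2=n+\mathbb E_m\langle\xi,\nabla F(m+\xi)\rangle\le n+\alpha v+v^2/2,$$
so $v\le\sqrt2\rho+2\alpha$. Hence
$$|\nabla G(m)|\le\alpha+2\beta^2v\le2\alpha+\beta\rho\le\beta(5\rho+|m|).$$
Finally, $\log\psi_{t-1}(z)=G(-Br_{t-1}(z))$. The inner map is $\sigma\beta$-Lipschitz and has norm at most $\rho+|z|$, which closes the induction. ∎

Integrating the gradient bound gives
$$|\log\psi_t(z)-\log\psi_t(0)|\le\sigma\beta^2(D_*^2+|z|^2),\qquad\sup_{\mathbb B}\psi_t\le V\inf_{\mathbb B}\psi_t.\tag{9}$$

**Lemma 4.** *Let $z\in\mathbb B$ and $\eta=\varepsilon^2/(16T)$. Then*
$$\mathsf Q_t1(z)\ge e^{-\rho_*^2/2},\qquad\mathsf Q_t(z,\mathbb B)\ge\tfrac12\mathsf Q_t1(z),\qquad\mathsf Q_t(\psi_t\mathbf 1_{\mathbb B})(z)\ge(1-\eta)\psi_{t-1}(z).$$

*Proof.* The mean $m=-Br_{t-1}(z)$ has norm at most $\sigma D_*$. The $L^2(\gamma)$ norm of $|r_t(m+\cdot)|$ is thus at most $\rho+\beta(\sigma D_*+\sqrt n)\le\rho_*\le D_*/10$. Jensen's inequality gives the first claim.

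If $m+\xi\notin\mathbb B$, then $D_*\le2|\xi|$ and $|m+\xi|\le2|\xi|$. By (9),
$$\psi_t(m+\xi)\le e^{16\sigma\beta^2|\xi|^2}\inf_{\mathbb B}\psi_t\le e^{|\xi|^2/8}\inf_{\mathbb B}\psi_t.$$
Under the normalised kernel, $\xi$ has density at most $e^{D_*^2/200}$ with respect to $\gamma$. Under that law, therefore,
$$\mathbb E\big[e^{|\xi|^2/8};\,|\xi|\ge D_*/2\big]\le e^{D_*^2/200}\,2^{n/2}e^{-D_*^2/32}\le e^{-D_*^2/40}\le\eta/2.$$
This gives the second claim, and hence $\psi_{t-1}(z)\ge\frac12\mathsf Q_t1(z)\inf_{\mathbb B}\psi_t$. It also gives $\mathsf Q_t(\psi_t\mathbf 1_{\mathbb B^c})(z)\le\frac\eta2\mathsf Q_t1(z)\inf_{\mathbb B}\psi_t$. The third claim follows. ∎

All resampled particles lie in $\mathbb B$. By Lemma 4, Theorem 1(a) with accuracy $1$ applies to every inner call.

Let $\Psi_t=N^{-1}\sum_i\psi_t(z_t^i)$, computed after resampling. Condition on the particles at time $t-1$, and write $Z^i=\mathsf Q_t1(z_{t-1}^i)$ and $\bar\psi=\sup_{\mathbb B}\psi_t$. Proper weighting and Lemma 4 give
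$$(1-\eta)\Psi_{t-1}\le\mathbb E[\bar\omega_t\Psi_t]\le\Psi_{t-1}.$$
The inner calls are independent, with $\mathbb E(\omega_t^i)^2\le2(Z^i)^2$. Averaging first over the resampling,
$$\mathbb E(\bar\omega_t\Psi_t)^2\le\mathbb E\Big(\frac1N\sum_i\omega_t^i\psi_t(\tilde z^i)\Big)^2+\frac{\bar\psi^2}N\mathbb E\bar\omega_t^2\le\Psi_{t-1}^2+\frac4N\max_i(Z^i\bar\psi)^2.$$
By (9) and Lemma 4, $Z^i\bar\psi\le2V\psi_{t-1}(z_{t-1}^i)\le2V^2\Psi_{t-1}$. The right side is thus at most $(1+16V^4/N)\Psi_{t-1}^2$.

Iterating these bounds, the ratio $W=\psi_0^{-1}\prod_t\bar\omega_t$ of estimated to true likelihood satisfies
$$\mathbb EW\ge1-T\eta,\qquad\mathbb EW^2\le e^{\varepsilon^2/16}\le1+\varepsilon^2/8.$$
Hence $\mathbb E(W-1)^2\le\varepsilon^2/4$.

Let $\pi$ be the posterior of $z_{1:T}$. Induction on $t$, using proper weighting and the exchangeability of the resampled paths, gives $\mathbb E[W\phi(z_{1:T}^1)]=\pi(\phi\mathbf 1_{\mathbb B^T})$. In particular $\pi(\mathbb B^T)\ge1-T\eta$. For $0\le\phi\le1$ it follows that
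$$|\mathbb E\phi(z^1_{1:T})-\pi(\phi)|\le\mathbb E|W-1|+T\eta\le\varepsilon.$$

There are at most $NT$ inner calls. Since $\kappa\le\beta^2/4$, their total cost is at most
$$(nT/\varepsilon)^C\exp\{16\sigma\beta^2D_*^2+\beta^2\rho_*^2/8\}.$$
We have $\rho_*^2\le\rho^2+\beta D_*^2$ and $\beta^2D_*^2\le400\Lambda^2+\log(T/\varepsilon)$. This proves (a). ∎

#### The lower bound

Now let $\beta=\sigma L/(1+\sigma^2)$. Fix a unit vector $e$, and take $y_1=0$ and $y_2=\sqrt{1+\sigma^2}\,\rho e$. For each function $R$ used in Section A.4, define
$$a(x)=\sqrt{1+\sigma^2}\,\big(\rho-R(P^{-1/2}x)\big)e.$$
This map is $L$-Lipschitz and has $r_1=Re$, so Assumption 1 holds. By (1), the posterior of $z_1$ is $\mu$ and the likelihood is $c_0Z$. Evaluating $a$ is equivalent to evaluating $R$, so the bound of Section A.4 applies. Substituting
$$(1-3\delta^2)\Lambda^2/8\le H\le\Lambda^2/8,\qquad4H^2/n\le\delta^2\Lambda^2/4$$
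proves the first claim.

For the filtering marginal we may again assume $25<H<n/4$. Since $\gamma(W_u)\le e^{-(d-2)^2/2}$, the set $\{R_u^2\ge\rho^2-(d-2)^2\}$ has $w\gamma$-mass at most $Z_0$ inside $W_u$. It also has mass at most $Z_0$ outside $W_u$. By (8), with $\mu_u$-probability at least $0.98$,
$$R_u\le\rho-\frac{(d-2)^2}{2\rho}\le\rho-\frac{\kappa\rho}4.$$
Given $z_1$, the variable $\langle e,z_2\rangle$ has law $\mathcal N(-\sigma R(z_1),1)$. Since $\kappa\ge\sigma^2L^2/5$, the additional hypothesis gives $\sigma\kappa\rho/4\ge4$. The event $\{\langle e,z_2\rangle\ge2-\sigma\rho\}$ thus has posterior probability at most $0.03$ under $R_0$ and at least $0.95$ under every $R_u$. The coupling of runs in Section A.4 yields $(\mathcal C+1)p\ge0.92-\frac12>\frac14$. ∎

### A.6 Proof of Corollary 1

Subtracting a constant, assume $F(0)=0$. Put
$$\rho_0=2(1+\Lambda)^2(\sqrt n+\Lambda)/\varepsilon,\qquad R=|\rho_0-F/\rho_0|,\qquad\beta=\Lambda/\rho_0.$$
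By Jensen's inequality, $R\in\mathcal R(\beta,\rho_0+\beta\sqrt n)$. For this class, $H\le(\Lambda+\beta^2\sqrt n)^2/8\le\Lambda^2/8+1$. Moreover
$$w=e^{-\rho_0^2/2}\,e^F\,e^{-F^2/(2\rho_0^2)}.$$
Under the target, integration by parts gives $\mathbb E|z|^2\le(\sqrt n+\Lambda)^2$. The last factor in $w$ is therefore at most one and has target mean at least $1-\varepsilon^2/8$. It changes the law by at most $\varepsilon^2/8$ in total variation, and the normalising constant by at most that relative amount. Theorem 1(a) with accuracy $\varepsilon/2$ gives the upper bound.

The functions in Section A.4 satisfy $0\le R\le\rho$, so $F=-R^2/2$ is $\beta\rho$-Lipschitz. Take $\rho=\Lambda/\beta$ and let $\beta\to0$. Then $H\to\Lambda^2/8$, which gives the lower bound. ∎
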